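# Which locally optimal controllers are globally inverse optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal feedback tolerates every time-varying gain in $[1/2,\infty)$. We study the converse for a smooth feedback $\alpha$ and a smooth system $\dot x=a(x)+b(x)u$. Assume first that the eigenvalues of $-L_b\alpha$ have positive real parts wherever $\alpha$ vanishes. Then $\alpha$ is inverse optimal, with a control weight locally bounded away from the origin, if and only if it has this margin uniformly and up to infinite gain. With one input, the weight can be taken smooth and the cost can be given a prescribed LQ approximation exactly when, in addition, the linearized feedback is optimal for that approximation. With several inputs this fails. If $L_b\alpha$ is cyclic on the zero set of $\alpha$, the missing condition is robustness to motions along certain Lie brackets of the input fields. Finally, for one constant input field, the eigenvalue assumption can be replaced by a measure-zero condition on the zeros of $\alpha$, provided the margin is required to withstand small noise.

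## 1 Introduction

Optimality is often sought for the robustness that comes with it. A feedback that minimizes a positive definite cost, quadratic in the input, remains stabilizing when it is multiplied by any gain larger than one half [8, 18, 21]. This is a main motivation for inverse optimal design [7, 18].

Inverse optimal design can be combined with a prescribed LQ behavior at the origin. This was done by backstepping in [17]. Benachour, Stein Shiromoto and Andrieu [2] then showed that every control Lyapunov function with the right Hessian is the value function of a cost with the prescribed quadratic approximation. Related recent constructions can be found in [4, 14].

These results start from a Lyapunov function and produce a controller. They do not say whether a *given* controller, such as a solution of the prescribed local behavior problem of [2], is optimal. For linear systems and quadratic costs this question was settled by Kalman [12] and by Jameson and Kreindler [11]. Moylan and Anderson [16] extended Kalman's return difference condition to nonlinear systems with a fixed constant control weight. For the state-dependent weights of [2, 7, 18], we know of no criterion that does not presuppose a Lyapunov function.

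We ask whether local optimality and the gain margin together give such a criterion. The converse Lyapunov theorems of [15, 20] do not answer this directly. The gains are unbounded, and the value function must satisfy the *equality* $L_bV=0$ wherever the feedback vanishes.

In Section 2 we show that, under a nondegeneracy assumption on the zeros of the feedback, the margin is equivalent to inverse optimality. In Section 3 we ask in addition for a continuous weight and a prescribed local cost, and Lie brackets appear. Section 4 treats two further classes: involutive inputs, and single-input feedbacks with degenerate zeros. Section 5 illustrates the results on the nonholonomic integrator.

## 2 Inverse optimality and gain margin

We consider a system and a feedback
$$\dot x=a(x)+b(x)u,\qquad u=\alpha(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
where $a,b,\alpha$ are smooth ($C^\infty$), $a(0)=0$ and $\alpha(0)=0$. A prime denotes transposition, and $b_1,\dots,b_m$ are the columns of $b$. We set
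$$f=a+\tfrac12 b\alpha,\qquad g=b\alpha,\qquad N=\{\alpha=0\},\qquad S=-\frac{\partial\alpha}{\partial x}\,b .$$

A *weight* is a Borel map $r$ with symmetric positive definite values, such that $r$ and $r^{-1}$ are bounded on compact subsets of $\mathbb R^n\setminus\{0\}$. We call $\alpha$ *inverse optimal* if there are a smooth, proper, positive definite $V$, a positive definite $q$ and a weight $r$ such that
$$q+L_aV-\tfrac14L_bV\,r^{-1}L_bV'=0,\qquad \alpha=-\tfrac12r^{-1}L_bV' .$$
Then $\alpha$ minimizes $\int_0^\infty (q+u'ru)\,dt$ among the inputs steering the state to the origin. The two equations are equivalent to
$$L_bV'=-2r\alpha,\qquad L_fV=-q. \tag{1}$$

**Gain margin $[1/2,\infty]$.** We say that $\alpha$ has this margin if the following two properties hold.

- **(M1)** There is $\beta\in\mathcal{KL}$ such that, for every piecewise constant $k(t)\ge 1/2$, the solutions of $\dot x=a+k(t)b\alpha$ satisfy $|x(t)|\le\beta(|x(0)|,t)$.
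- **(M2)** Every solution of the infinite-gain system $\dot x=g(x)$ is bounded for $t\geq 0$ and satisfies $\alpha(x(t))\to0$.

**Assumption 1.** At every point of $N$, the eigenvalues of $S$ have positive real parts.

Under this assumption $N$ is a submanifold of codimension $m$, transverse to the range of $b$. For one input the assumption reads $\alpha=0\Rightarrow L_b\alpha<0$. It holds for LQ controllers, and for the optimal laws attached to the backstepping functions of [2].

**Theorem 1.** *Under Assumption 1, $\alpha$ is inverse optimal if and only if it has gain margin $[1/2,\infty]$.*

We prepare the proof with four lemmas. The first describes the infinite-gain system. Smoothness of such limit maps is classical [6], and we include the short argument.

**Lemma 1.** *Suppose Assumption 1 and (M2) hold, and let $\phi_s$ be the flow of $g$.*

1. *The limit $\pi=\lim_{s\to\infty}\phi_s$ is a smooth retraction onto $N$. It satisfies $d\pi\,g=0$, and $d\pi\,b=0$ on $N$.*
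2. *For any smooth positive definite matrix function $M$, the function $U_M=\int_0^\infty 2(\alpha'M\alpha)\circ\phi_s\,ds$ is smooth. It is zero on $N$, positive elsewhere, and $L_gU_M=-2\alpha'M\alpha$.*
3. *There is a smooth Riemannian metric that $\phi_s$ does not expand for $s\ge0$.*

*Proof.* Near a point of $N$, take coordinates $(\zeta,w)$ with $w=\alpha$. The system becomes $\dot\zeta=C(\zeta,w)w$, $\dot w=-S(\zeta,w)w$. For initial states close to that point, $w$ decays exponentially and $\zeta$ converges.

Let $(\zeta_l,w_l)$ be a derivative of order $l\ge1$ with respect to the initial state. It satisfies
$$\dot\zeta_l=Cw_l+E_1,\qquad \dot w_l=-Sw_l+E_2 .$$
Here each $E_i$ is the sum of a term $O(|w|)(|\zeta_l|+|w_l|)$ and of products of lower-order derivatives, each product containing $w$ or a derivative of $w$. By induction and Gronwall's lemma, $(\zeta_l,w_l)$ is bounded. Hence $w_l$ and $\dot\zeta_l$ decay exponentially.

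By (M2), every solution enters such a neighborhood. So $\phi_s\to\pi$ and $\alpha\circ\phi_s\to0$ exponentially, with all derivatives, locally uniformly. Also $\pi\circ\phi_s=\pi$, and $d\phi_s\,b=be^{-sS}$ on $N$. This proves the first two items.

For the third, set
$$|v|_x^2=|d\pi\,v|^2+\int_0^\infty|d(\alpha\circ\phi_s)v|^2ds .$$
This form is smooth and does not increase along the flow. It is definite because $(\pi,\alpha)$ is an immersion near $N$. ∎

In view of Section 3, we allow several drifts. A *drift family* is a family $\{f_l\}$ of smooth vector fields that contains $f$ and such that, on each compact set, all but finitely many of its members coincide with $f$. It is *stable* if a single $\mathcal{KL}$ bound holds for the solutions of
$$\dot x=f_{l(t)}(x)+\kappa(t)g(x) \tag{2}$$
for all piecewise constant $l(t)$ and $\kappa(t)\ge0$. Thus (M1) says that $\{f\}$ is stable.

**Lemma 2.** *Suppose Assumption 1 and (M2) hold, and let $\{f_l\}$ be stable. There are $\gamma_1,\gamma_2\in\mathcal K_\infty$ and a function $W$, locally Lipschitz off the origin, such that $\gamma_1(|x|)\le W\le\gamma_2(|x|)$, $W\ge W\circ\pi$, and*
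$$L_{f_l}W\le -W,\quad L_gW\le0\quad\text{a.e.},\qquad d(W|_N)\,d\pi\,f_l\le -W\quad\text{a.e. on }N .$$

*Proof.* By [19, Proposition 7], there are $\gamma_1,\gamma_2\in\mathcal K_\infty$ with $\gamma_1(\beta(s,t))\le\gamma_2(s)e^{-2t}$. We may take $\gamma_1$ locally Lipschitz. As in [20], put
$$W(x)=\sup e^t\gamma_1(|x(t)|), \tag{3}$$
where the supremum runs over $t\ge0$ and over the solutions of (2) starting at $x$. The two bounds follow, and $W(x(t))\le e^{-t}W(x(0))$ along all solutions.

Near a nonzero point, only a bounded time interval matters in (3), and the solutions stay in a fixed compact set. In the metric of Lemma 1, the term $\kappa g$ makes a nonpositive contribution to the growth of a tangent vector. Tangent vectors therefore grow at most like $e^{Ct}$, with $C$ independent of $\kappa(\cdot)$ and $l(\cdot)$. So $W$ is locally Lipschitz off the origin.

Taking $\kappa=0$ gives $L_{f_l}W\le-W$. Taking $\kappa\to\infty$ on the time interval $[0,s/\kappa]$ gives $W\circ\phi_s\le W$. Hence $L_gW\le0$ and $W\circ\pi\le W$.

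Finally, let $x(t)$ be the solution of $\dot x=f_l$ starting at $z\in N$. The curve $\pi(x(t))$ lies in $N$, has initial velocity $d\pi\,f_l(z)$, and satisfies $W(\pi(x(t)))\le e^{-t}W(z)$. This gives the last inequality. ∎

We use the standard smoothing fact (compare [15]). Let $W$ be locally Lipschitz on a manifold, with $L_{X_i}W\le h_i$ a.e. for finitely many smooth fields $X_i$ and continuous functions $h_i$. On a compact set, and for any $\eta>0$, there is a smooth $\tilde W$ with $|\tilde W-W|\le\eta$ and $L_{X_i}\tilde W\le h_i+\eta$, whose gradient is bounded independently of $\eta$. It is obtained by mollifying in charts and using a fixed partition of unity.

Smoothing alone would destroy the inequality $L_gW\le0$ near $N$. The next lemma repairs this. An *annulus* is a set $\{\rho_1\le|x|\le\rho_2\}$ with $0<\rho_1<\rho_2$.

**Lemma 3.** *In the setting of Lemma 2, let $\mathcal A$ be an annulus and $\varepsilon>0$. There is a smooth $F$ on $\mathcal A$ with $|F-W|\le\varepsilon$, $L_{f_l}F<0$ for all $l$, and $L_gF\le0$. Near $N$, $F$ is a smooth function of $\pi$.*

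*Proof.* Let $U=U_I$. Fix $\sigma>0$ so small that, on $\mathcal A$, we have $\sigma U\le\varepsilon/2$ and the function $W_1=W+\sigma U$ satisfies $L_{f_l}W_1\le-W/2$ a.e. Note that
$$L_gW_1\le-2\sigma|\alpha|^2,\qquad W_1\ge W\circ\pi+\sigma U .$$

For small $\eta$, smooth $W|_N$ on a compact neighborhood of $N\cap\mathcal A$ in $N\setminus\{0\}$. We get $F_\eta$ with $|F_\eta-W|\le\eta$ and $dF_\eta\,d\pi\,f_l\le-c$, where $c>0$ and the bound on $dF_\eta$ do not depend on $\eta$. The vectors $(d\pi f_l)(x)$ and $(d\pi f_l)(\pi(x))$ are both tangent to $N$ at $\pi(x)$, and their difference tends to zero as $x$ approaches $N$. So there is $\tau>0$, independent of $\eta$, such that
$$L_{f_l}(F_\eta\circ\pi)<0\quad\text{on }\mathcal A\cap\{U\le\tau\}.$$

Fix $\eta$ with $14\eta\le\min(\sigma\tau,\varepsilon)$. The set $\mathcal T=\{W_1<W\circ\pi+\eta\}$ is an open neighborhood of $N$ contained in $\{U<\tau/2\}$. On $\mathcal A\setminus\mathcal T$, $|\alpha|$ is bounded below. We can therefore smooth $W_1$ into $\tilde W$ so that $|\tilde W-W_1|\le\eta$ and $L_{f_l}\tilde W<0$ on $\mathcal A$, and $L_g\tilde W<0$ on $\mathcal A\setminus\mathcal T$.

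On $\mathcal A\cap\{U\le\tau\}$ put $D=F_\eta\circ\pi+4\eta-\tilde W$. Then $D\ge\eta$ on $\mathcal T$, and $D\le6\eta-\sigma U$ everywhere. In particular $D\le-\eta$ where $U\ge\tau/2$.

Let $\mu$ be smooth and convex, with $\mu(s)=0$ for $s\le-\eta$ and $\mu(s)=s$ for $s\ge\eta$. Define $F=\tilde W+\mu(D)$ where $U\le\tau$, and $F=\tilde W$ elsewhere. Then $dF$ is a convex combination of $d\tilde W$ and $d(F_\eta\circ\pi)$. The first is used only outside $\mathcal T$, and the second only where $U\le\tau$. Moreover $L_g(F_\eta\circ\pi)=0$ and $|F-W|\le\varepsilon/2+7\eta$. All the claims follow. ∎

For a fixed $\alpha$, equations (1) are linear in $(V,q,r)$. Solutions on annuli can therefore be cut off and added, a device familiar from Conley theory (see [3]).

**Lemma 4.** *Let $\underline\gamma,\overline\gamma\in\mathcal K_\infty$. Suppose that every annulus $\mathcal A$ carries a smooth $F$ and a symmetric $r_{\mathcal A}\succeq0$ with*
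$$\underline\gamma(|x|)\le F\le\overline\gamma(|x|),\qquad L_fF<0,\qquad L_bF'=-2r_{\mathcal A}\alpha .$$
*Then there is a smooth, proper, positive definite $V$ with $L_fV<0$ and $L_bV'=-2r\alpha$ off the origin. There, $r$ is a locally finite combination of the $r_{\mathcal A}$, with smooth nonnegative coefficients that never vanish simultaneously.*

*Suppose also that, near the origin, a smooth positive definite $V_0$ satisfies $L_fV_0<0$ for $x\ne0$ and $L_bV_0'=-2r_0\alpha$. Then, including $r_0$ in the combination, we can arrange that $V=V_0$ and $r=r_0$ near the origin.*

*Proof.* For $j\in\mathbb Z$ let $c_j=\frac12\underline\gamma(2^j)$ and $c_j'=2\overline\gamma(2^{j+1})$. Take an annulus whose interior contains the compact set
$$\mathcal S_j=\{\overline\gamma(|x|)\ge c_j,\ \underline\gamma(|x|)\le c'_j\},$$
and let $F_j$ be the corresponding function. Let $\psi_j$ be smooth, equal to $0$ below $c_j$ and to $1$ above $c'_j$, with positive derivative in between.

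The function $V_j=\psi_j(F_j)$ extends smoothly to $\mathbb R^n$ by $0$ and $1$. Its gradient is supported in $\mathcal S_j$, and $\psi_j'(F_j)>0$ for $2^j\le|x|\le2^{j+1}$. The sets $\mathcal S_j$ are locally finite off the origin. Take $V=\sum\epsilon_jV_j$, with $\epsilon_j=1$ for $j\ge0$, and with $\epsilon_j>0$ so small for $j<0$ that the series converges with all derivatives.

For the last claim, replace the terms with $j<j_0$ by the single term $\psi(V_0)$. Here $\psi$ is the identity near $0$, has positive derivative up to a small level, and is constant beyond it. Extend $\psi(V_0)$ by that constant, and choose $j_0$ so that $\psi'(V_0)>0$ on the ball of radius $2^{j_0}$. ∎

*Proof of Theorem 1.* If (1) holds, then $\dot V=-q-(2k-1)\alpha'r\alpha$ for the gain $k$. This gives (M1). Since $L_gV<0$ off $N$, LaSalle's principle gives (M2).

Conversely, apply Lemma 3 to the family $\{f\}$. For small $\varepsilon$ and $\sigma$, the function $G=F+\sigma U_I$ satisfies $\frac12\gamma_1\le G\le2\gamma_2$ and $L_fG<0$ on $\mathcal A$. The vector $p=-\frac12L_bG'$ vanishes on $N$, by Lemma 1. Hence $|p|\le C|\alpha|$, while $p'\alpha\ge\sigma|\alpha|^2$. Put $r_{\mathcal A}=I$ on $N$ and, off $N$,
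$$r_{\mathcal A}=\frac{pp'}{p'\alpha}+I-\frac{\alpha\alpha'}{|\alpha|^2}. \tag{4}$$
This is the BFGS formula. The matrix is positive definite and $r_{\mathcal A}\alpha=p$. It depends continuously on $(\alpha,p)/|\alpha|$, which ranges in a compact set where $p'\alpha>0$. So it is bounded, with bounded inverse. Lemma 4, with $r(0)=I$, concludes the proof. ∎

## 3 Prescribing the local cost

The weight just constructed may be discontinuous on $N$, and it carries no information at the origin. We now ask for the properties obtained in [2].

Fix positive definite matrices $Q$ and $R$. We call $\alpha$ *$(Q,R)$-optimal* if it is inverse optimal with a continuous weight, $r(0)=R$, and $q$ has Hessian $2Q$ at the origin. Let $A=\frac{\partial a}{\partial x}(0)$, $B=b(0)$ and $K=\frac{\partial\alpha}{\partial x}(0)$. Local optimality is the following condition.

**(LQ)** There is $P>0$ with $PA+A'P-PBR^{-1}B'P+Q=0$ and $K=-R^{-1}B'P$.

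This condition is necessary for $(Q,R)$-optimality. Indeed, expanding (1) at the origin gives both equations, with $2P\succeq0$ the Hessian of $V$. The Riccati equation and $Q>0$ then force $P>0$.

Continuity of $r$ imposes a second condition, along $N$. Let $\Omega_V$ be the skew-symmetric matrix with entries $-\frac12L_{[b_i,b_j]}V$. The next lemma is related to the problem of finding a metric for which a vector field is a given gradient [1, 5].

**Lemma 5.** *Let Assumption 1 hold and let $V$ be smooth.*

1. *If $L_bV'=-2r\alpha$ with $r$ continuous and symmetric, then $M=r$ solves*
$$MS-S'M=\Omega_V\quad\text{on }N. \tag{5}$$
2. *Conversely, suppose that $L_bV=0$ on $N$ and $L_gV<0$ off $N$. Suppose also that $L_gV=-2\alpha'M\alpha+O(|\alpha|^3)$ near $N$, where $M$ is smooth, symmetric, positive definite and solves (5). Then $L_bV'=-2r\alpha$ for a smooth positive definite $r$ that equals $M$ on $N$.*

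*Proof.* Let $p=-\frac12L_bV'$. Suppose $p=\tilde M\alpha$ with $\tilde M$ continuous. Differentiating along $b_j$ at a point of $N$ gives $(\tilde MS)_{ij}=\frac12L_{b_j}L_{b_i}V$. Hence $\tilde MS-S'\tilde M'=\Omega_V$ on $N$. This proves the first item.

For the second, Hadamard's lemma provides a smooth $\tilde M$ with $p=\tilde M\alpha$ near each point of $N$. The expansion of $L_gV$ shows that $\tilde M=M+\Theta$ on $N$, with $\Theta$ skew-symmetric. By (5), $\Theta S+S'\Theta=0$, so $\Theta=0$ by Assumption 1. Therefore
$$p=M\alpha+\sum c_{ijk}\,\alpha_j\alpha_ke_i$$
with smooth $c_{ijk}$, where $(e_i)$ is the canonical basis. Write $E_{ij}=\frac12(e_ie_j'+e_je_i')$. The symmetric matrix $\alpha_jE_{ik}+\alpha_kE_{ij}-\alpha_iE_{jk}$ vanishes on $N$ and maps $\alpha$ to $\alpha_j\alpha_ke_i$. Adding these matrices, multiplied by $c_{ijk}$, to $M$ gives a suitable $r$ near the point.

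Off $N$, use (4). The requirements on $r$ are convex, so a partition of unity completes the construction. ∎

We now decide when (5) has a positive definite solution. Suppose that $S$ is *cyclic*, that is, each eigenvalue has a single Jordan block. The map $T(M)=MS-S'M$, from symmetric to skew-symmetric matrices, has adjoint $T^*(\Xi)=\Xi S'-S\Xi$.

This adjoint is injective, by a remark of Taussky and Zassenhaus [22]. If $S\Xi=\Xi S'$ and $v$ is cyclic for $S'$, then $(S'^iv)'\,\Xi\,(S'^jv)$ depends only on $i+j$. So $\Xi$ is symmetric, and hence zero. Thus $T$ is onto, and it maps the positive definite matrices onto an open convex cone.

For $z\in N$, define the set of *bracket directions*
$$\mathcal H(z)=\Big\{\sum_{i,j}\Xi_{ij}[b_i,b_j](z)\ :\ \Xi'=-\Xi,\ \ T^*(\Xi)\succeq0,\ \ \operatorname{tr}T^*(\Xi)=1\Big\}.$$
By the separation theorem,
$$\text{(5) has a positive definite solution at }z\iff dV(z)h<0\ \text{ for all }h\in\mathcal H(z). \tag{6}$$

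The map $\mathcal H$ is locally bounded and has a closed graph. The set $\mathcal H(z)$ is empty exactly when $MS(z)$ is symmetric for some $M>0$. For a cyclic matrix this means that the eigenvalues are real and simple. With two inputs, $\mathcal H(z)$ is otherwise a single multiple of $[b_1,b_2](z)$.

**Bracket margin.** We say that $\alpha$ has the bracket margin if (M2) holds and there is a stable drift family such that $\mathcal H(z)\subset\operatorname{conv}\{f_l(z)\}$ for all $z\in N$.

In words, the gain margin must survive when, near $N$, the drift may be replaced by vectors surrounding the bracket directions.

**Theorem 2 (Local optimality and global inverse optimality).** *Let Assumption 1 hold, and let $S$ be cyclic at every point of $N$. Then $\alpha$ is $(Q,R)$-optimal if and only if it satisfies (LQ) and has the bracket margin. In that case the weight can be chosen smooth.*

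*Proof. Necessity.* We already have (LQ) and (M2). By Lemma 5 and (6), $dV(z)h<0$ for all $h\in\mathcal H(z)$. Since $dV(0)=0$, the closed set $N_1=\{z\in N:\mathcal H(z)\neq\emptyset\}$ avoids the origin.

For $z\in N_1$, choose finitely many vectors $h_i$ with $dV(z)h_i<0$ whose convex hull contains $\mathcal H(z)$ in its interior. Both properties persist on a small ball around $z$. Let $\chi$ be a cutoff supported in that ball and equal to $1$ near $z$. The fields $(1-\chi)f+\chi h_i$ strictly decrease $V$ off the origin. A locally finite cover of $N_1$ yields, together with $f$, a drift family whose convex hull contains $\mathcal H$. It is stable, with Lyapunov function $V$.

*Sufficiency, step 1: solving (5).* Since $T$ is onto, it has a smooth right inverse $T^+$ locally on $N$. If $M_0>0$ solves (5) at a point, then $M_0+T^+(\Omega_V-TM_0)$ is a smooth positive definite solution nearby. Such local solutions can be patched by a partition of unity.

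*Step 2: annuli.* Let $F$ be given by Lemma 3, on a slightly larger annulus than $\mathcal A$. Since $L_{f_l}F<0$, we have $dF\,h<0$ for all $h\in\mathcal H(z)$. By (6) and step 1, there is a smooth positive definite $M$ on $\mathbb R^n$ with $T(M)=\Omega_F$ on $N$ near $\mathcal A$.

Let $\psi$ be smooth, with $\psi(0)=0$, $\psi'(0)=1$, $0<\psi'\le1$, and $\psi'\le\eta$ on $[\eta,\infty)$. Put $G=F+\psi(U_M)$. Since $dU_M=0$ on $N$, $G$ tends to $F$ in $C^1(\mathcal A)$ as $\eta\to0$. For small $\eta$ and $\varepsilon$ we thus have $\frac12\gamma_1\le G\le2\gamma_2$ and $L_fG<0$.

On $N$ we have $dG=dF$, so $L_bG=0$ and $\Omega_G=\Omega_F$. Moreover
$$L_gG=L_gF-2\psi'(U_M)\,\alpha'M\alpha ,$$
and $L_gF$ is nonpositive and vanishes near $N$. Lemma 5 gives a smooth positive definite $r_{\mathcal A}$ with $L_bG'=-2r_{\mathcal A}\alpha$.

*Step 3: the origin.* Let $F_0=\pi'P\pi$. We have $\Omega_{F_0}(0)=0$, and $RS(0)=B'PB$ is symmetric. By step 1, there is a smooth positive definite $M$ with $M(0)=R$ and $T(M)=\Omega_{F_0}$ on $N$ near $0$. Put $V_0=F_0+U_M$. By Lemma 5, $L_bV_0'=-2r_0\alpha$ near the origin, with $r_0$ smooth and $r_0(0)=R$.

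The quadratic part of $V_0$ agrees with $x'Px$ on $\ker K$. These two forms also have the same derivative, $-2x'K'RKx$, along $\dot x=BKx$. All solutions of this linear system converge to points of $\ker K$, so the two forms coincide. By the Riccati equation, the quadratic part of $-L_fV_0$ is then $x'Qx$. Lemma 4 concludes the proof. ∎

When $\mathcal H$ is empty, the bracket margin is the gain margin. This gives the following nonlinear form of Kalman's criterion.

**Corollary 1.** *Suppose that $m=1$ and $L_b\alpha<0$ on $N$ or, more generally, that the eigenvalues of $S$ are positive and simple on $N$. Then $\alpha$ is $(Q,R)$-optimal if and only if it satisfies (LQ) and has gain margin $[1/2,\infty]$.*

So, within this class, a solution of the prescribed local behavior problem with an LQ gain is itself optimal as soon as it has the margin. Its cost can be matched at the origin to any pair $(Q,R)$ for which that gain is optimal.

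## 4 Two further classes of control laws

### 4.1 Involutive inputs

If the brackets give no new direction along $N$, cyclicity is not needed. What remains is the condition of Jameson and Kreindler [11] on $KB$, now imposed along all of $N$.

**Theorem 3.** *Let Assumption 1 hold, and suppose that every $[b_i,b_j]$ lies in the range of $b$ at the points of $N$. Then $\alpha$ is $(Q,R)$-optimal with a smooth weight if and only if the following three conditions hold:*

1. *$\alpha$ satisfies (LQ);*
2. *$\alpha$ has gain margin $[1/2,\infty]$;*
3. *there is a smooth positive definite $\rho$ on $N$, with $\rho(0)=R$, such that $\rho S$ is symmetric.*

*Proof.* Any function with $L_bV=0$ on $N$ has $\Omega_V=0$ on $N$. Necessity follows from Theorem 1 and Lemma 5, with $\rho=r|_N$. For sufficiency, repeat steps 2 and 3 of the proof of Theorem 2 with the family $\{f\}$ and with $M=\rho$ on $N$. ∎

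### 4.2 One input and degenerate zeros

Assumption 1 cannot simply be removed. Consider $\dot x=-x+u$ and $\alpha=-x(1-x)^2$. This feedback has gain margin $[1/2,\infty]$ and satisfies (LQ) with $R=1$ and $Q=3$. Yet (1) forces $V'(1)=0$, and hence $q(1)=0$.

The defect is revealed by noise, since a large gain acting on a small error can hold the state at $x=1$. We show that noise is all that must be added.

Let $m=1$, $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$ and $b=e_n$. After rescaling the input, this includes the strict feedback form of [2].

**Robust gain margin.** We say that $\alpha$ has this margin if there is a smooth function $\delta$, zero at the origin and positive elsewhere, such that a single $\mathcal{KL}$ bound holds for the solutions of
$$\dot x=a(x)+k(t)\,b\,\big(\alpha(x)+\delta(x)\nu(t)\big)+\delta(x)d(t) \tag{7}$$
for all piecewise continuous signals with $k\ge1/2$, $|\nu|\le1$ and $|d|\le1$.

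**Assumption 2.** For every $z$, the set $\{y:\alpha(z,y)=0\}$ has measure zero.

This holds for every analytic feedback that does not vanish on a whole line $\{z\}\times\mathbb R$. Multiple zeros and repelling zeros are allowed.

**Theorem 4.** *Let $m=1$ and $b=e_n$, and let Assumption 2 hold. Then $\alpha$ is $(Q,R)$-optimal if and only if it satisfies (LQ) and has the robust gain margin. In that case the weight can be chosen smooth.*

*Proof. Necessity.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$F(z,y)=V(z,y)-\int_0^y\chi\big(\alpha(z,s)/\eta\big)\,\partial_yV(z,s)\,ds .$$
On a ball we have $|\partial_yV|\le C|\alpha|$. So the integrand is $O(\eta)$, and its $z$-derivative is bounded independently of $\eta$ and supported in $\{|\alpha|\le2\eta\}$.

On a fixed compact interval, the measure of $\{s:|\alpha(z,s)|\le2\eta\}$ is upper semicontinuous in $z$. By Assumption 2 it decreases to zero with $\eta$. By Dini's theorem the convergence is locally uniform in $z$. Hence $F\to V$ in $C^1$ on every ball.

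On a given annulus and for small $\eta$, we obtain $V/2\le F\le 2V$, $L_fF<0$ and $\partial_yF=-2(1-\chi(\alpha/\eta))r\alpha$. Lemma 4 then gives a smooth, proper, positive definite $\tilde V$ with $L_f\tilde V<0$ and $\partial_y\tilde V=-2\tilde r\alpha$ off the origin. Here $\tilde r\ge0$ vanishes on a neighborhood of $N\setminus\{0\}$.

Choose $\delta$ so small that $3\delta|\nabla\tilde V|\le-L_f\tilde V$, and that $\delta\le|\alpha|$ wherever $\tilde r\ne0$. Along (7),
$$\dot{\tilde V}\le L_f\tilde V+\tfrac32\delta|\nabla\tilde V|-(2k-1)\tilde r\,\alpha(\alpha+\delta\nu)\le\tfrac12L_f\tilde V .$$
This proves the robust gain margin.

*Sufficiency.* Define $W$ by (3), using the solutions of (7). It is lower semicontinuous, being a supremum of continuous functions. It lies between $\gamma_1$ and $\gamma_2$, and $W(x(t))\le e^{-t}W(x(0))$ along (7).

Take $\nu=1$, $d=0$ and $k\to\infty$. After rescaling time, the solutions converge to those of $\dot x=(\alpha+\delta)e_n$. By lower semicontinuity, $W$ is nonincreasing in $y$ along segments contained in $\{\alpha+\delta>0\}$. With $\nu=-1$, it is nondecreasing in $y$ along segments contained in $\{\alpha-\delta<0\}$.

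Fix an annulus $\mathcal A$, and let $W_\epsilon$ be the convolution of $W$ with a mollifier of small radius $\epsilon$. On $\mathcal A$, we have $\partial_yW_\epsilon\le0$ where $\alpha\ge-\delta/2$, and $\partial_yW_\epsilon\ge0$ where $\alpha\le\delta/2$. Thus $\partial_yW_\epsilon$ vanishes near $N$, and $\alpha\,\partial_yW_\epsilon\le0$.

For $x\in\mathcal A$ and $|h|\le\epsilon$, the segment $t\mapsto x-h+tf(x)$ solves (7) for small $t$, with $k=1/2$, $\nu=0$ and a suitable $d$. Averaging over $h$ gives $L_fW_\epsilon\le-W_\epsilon$.

For small $\epsilon$ and $\sigma>0$, the pair
$$F=W_\epsilon-2\sigma\int_0^y\alpha(z,s)\,ds,\qquad r_{\mathcal A}=\sigma-\frac{\partial_yW_\epsilon}{2\alpha}$$
satisfies the hypotheses of Lemma 4, with bounds $\frac12\gamma_1$ and $2\gamma_2$. The quotient is taken to be zero near $N$, so $r_{\mathcal A}$ is smooth and positive.

Near the origin take $r_0=R$ and
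$$V_0(z,y)=(z,0)'P(z,0)-2R\int_0^y\alpha(z,s)\,ds .$$
By (LQ), the quadratic parts of $V_0$ and $-L_fV_0$ are $x'Px$ and $x'Qx$. Lemma 4 concludes the proof. ∎

## 5 Illustration on the nonholonomic integrator

Consider Brockett's integrator with a damped third state,
$$\dot y_1=u_1,\qquad \dot y_2=u_2,\qquad \dot z=-z+y_1u_2-y_2u_1,$$
and the feedbacks
$$\alpha=-\Sigma(z)y,\qquad \Sigma(z)=\begin{pmatrix}1&-\theta z\\ \theta z&\lambda\end{pmatrix},\qquad \lambda\ge1,\ \theta\in\mathbb R .$$
Here $N$ is the $z$-axis, $S=\Sigma$ on $N$, Assumption 1 holds, and $[b_1,b_2]=2\partial_z$. Condition (LQ) holds with $R=I$, $P=\operatorname{diag}(1,\lambda,1)$ and $Q=\operatorname{diag}(1,\lambda^2,2)$, whatever $\theta$.

**Proposition 1.** *All these feedbacks have gain margin $[1/2,\infty]$, and hence are inverse optimal. The weight can be chosen continuous if and only if either $\theta>0$, or $\theta=0$ and $\lambda>1$.*

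*Proof.* With $u=k\alpha$ we have
$$\tfrac{d}{dt}|y|^2\le-2k|y|^2,\qquad \dot z=-z-k\big[(\lambda-1)y_1y_2+\theta z|y|^2\big].$$
Thus $|y(t)|^2\le e^{-t}|y(0)|^2$ and $\int_s^\infty k|y|^2\le|y(s)|^2/2$. Variation of constants gives
$$|z(t)|\le e^{|\theta||y(0)|^2/2}\,e^{-t/2}\big(|z(0)|+\lambda|y(0)|^2\big).$$
This proves (M1). For $\dot x=g$, the component $y$ decays exponentially and $z$ stays bounded, which proves (M2). So Theorem 1 applies.

If $\theta>0$, equations (1) hold with $V=y_1^2+\lambda y_2^2+\theta z^2$, $r=I$ and $q=2\theta z^2+|\Sigma y|^2$. If $\theta=0$ and $\lambda>1$, Corollary 1 applies.

Conversely, let $r$ be continuous. On the $z$-axis we have $q=z\,\partial_zV$, and (5) reads
$$\partial_zV=\theta z\,(r_{11}+r_{22})-(\lambda-1)r_{12}.$$
Note that $|r_{12}|<(r_{11}+r_{22})/2$. If $\theta<0$, then $q<0$ for large $|z|$. If $\theta=0$ and $\lambda=1$, then $q=0$ on the axis. Both are excluded. ∎

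For fixed $\lambda>1$, the feedbacks with $\theta>0$ and $\theta<0$ have the same linearization and the same gain margin. They differ in the bracket direction of Theorem 2, which points toward the origin in the first case and away from it in the second.

## 6 Conclusion

Under Assumption 1, the uniform gain margin $[1/2,\infty]$ is equivalent to inverse optimality. To obtain a continuous weight and a prescribed local cost, one must add local LQ optimality. With one input nothing else is needed. With several inputs there is a further condition, which we have identified when $S$ is cyclic and, for smooth weights, when the inputs are involutive along $N$. For one constant input field, Assumption 1 can be replaced by Assumption 2 if the margin is made robust to noise.

We have not characterized continuous weights when the inputs are not involutive and $S$ is not cyclic. Nor have we treated degenerate zeros with several inputs.
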